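# Minimax Regularised Regression: The Exact Constant in the Competitive Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Competitive guarantees for regularised online regression bound the regret by $nY^2\ln T$ plus a term that depends on the regulariser. The published upper and lower bounds differ by an amount that diverges with $T$. This paper determines the minimax regret up to an additive $O(T^{-1/4}\ln^2T)$, for inputs chosen adversarially and revealed one at a time. The constant term is the logarithm of an integral over the comparators, whose integrand is given by a design problem. A mixture of reweighted ridge predictors attains it. For $L_1$-bounded weights and $L_\infty$-bounded inputs we evaluate the constant up to an absolute error, and this error vanishes as the dimension grows. We also find the leading constant of the regret when the dimension grows slower or faster than $\sqrt T$.

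Keywords: Regression, Regularisation, Online learning, Minimax regret

## 1. Introduction

Regularisation allows a linear model to be learnt with no assumption on the origin of the data. An $L_2$ penalty gives ridge regression and closed-form updates. An $L_1$ penalty gives the LASSO [1] and is the natural choice when the inputs are bounded coordinate by coordinate.

In the online game, nature reveals $x_t\in\mathbb R^n$ with $\|x_t\|_\infty\le R$, the learner predicts $\hat y_t$, and nature reveals $y_t\in[-Y,Y]$. The learner's cumulative square loss is compared with the loss $L_T(w)$ of weights satisfying $\|w\|_1\le P$. The main theorem of Jamil and Bouchachia [2, Theorem 2] states that their Competitive Iterative Ridge Regression (CIRR) has regret at most

$$aP^2C^{-1}+nY^2\ln\frac{a+CTR^2}{aC}.\tag{1}$$

Here $a>0$ is the regularisation parameter. The iterates of the algorithm are assumed to have no zero coordinate and to have $L_1$ norm in $[C,P]$. For $C=1$, (1) is the bound of the Aggregating Algorithm for Regression (AAR) [3].

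Let $V_T$ be the smallest regret that any learner can guarantee on all sequences. The present paper does the following.

1. It proves that
$$V_T=Y^2\Big(n\ln\frac T{2\pi}+2\ln\int_{\|w\|_1\le PR/Y}e^{J(w)/2}\,dw\Big)+O(T^{-1/4}\ln^2T),$$
where $J$ is defined in Section 3. An algorithm attains this value with no condition on its iterates (Theorems 2 and 3). The result covers general convex sets of inputs and weights.
2. It evaluates $J$ exactly for $n=1$. For $n\ge2$ it shows that
$$V_T=Y^2\Big(n\ln\frac{2TP^2R^2}{\pi Y^2}-2\ln n!-\ln\Big(1+\frac{2P^2R^2}{Y^2}\Big)+\Delta\Big)+o(1),$$
where $-7\le\Delta\le\ln8$ always, and $\Delta\to0$ as $n\to\infty$ (Theorem 4). This is below the best-tuned AAR bound by at least $nY^2\ln\frac{\pi n}{2e}$ (Theorem 5).
3. It determines $V_T$ up to a factor $1+o(1)$ on both sides of the transition $n\asymp\sqrt T$ (Theorem 6).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the learner's strategy and Section 5 gives nature's. Section 6 studies the $L_1$ case, and Section 7 concludes.

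## 2. Literature review

Worst-case linear regression with $L_1$-bounded weights goes back to Foster [4]. AAR was derived by Vovk [3] and analysed further in [5, 6]. Vovk also showed that the coefficient of $\ln T$ cannot be reduced. Gaillard et al. [7] sharpened his lower bound, but a gap of $n\ln\ln T$ remained. Both lower bounds are stated for unrestricted comparators, although their constructions use bounded ones. Some restriction on the comparators is necessary, since otherwise the regret is linear for $n\ge2$ [8].

| Source | Type | Regret |
|---|---|---|
| AAR [3] | upper | $aP^2+n\ln(1+T/a)$ |
| CIRR [2] | upper, conditional | $aP^2/C+n\ln(1/C+T/a)$ |
| Gerchinovitz and Yu [9] | upper | $32n\ln(1+P\sqrt T/n)+n$ |
| Vovk [3] | lower | $(n-\varepsilon)\ln T-O_\varepsilon(1)$ |
| Gaillard et al. [7] | lower | $n(\ln T-\ln\ln T-\ln n-3)$ |
| Theorem 3 | both | $n\ln\frac T{2\pi}+2\ln\int e^{J/2}+o(1)$ |

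Table 1: Guarantees for large $T$, with $Y=R=1$.

For large $n$, gradient methods have regret of order $\sqrt{T\ln n}$ [10, 11]. Gerchinovitz and Yu [9] located the transition between the two rates at $n\asymp\sqrt TPR/Y$. Their upper and lower bounds agree up to logarithmic factors.

Exact results are known for other games. When the input is the constant $1$, the minimax regret is $\ln T-\ln\ln T+o(1)$ [12]. Bartlett et al. [13] extended the recursion of [12] to inputs known in advance. Malek and Bartlett [14] ran it forwards and proved it optimal against an adversary that obeys additional constraints. Our base predictors use their forward recursion.

For the logarithmic loss, Rissanen [15] expressed the constant term of the minimax regret through the Jeffreys integral. Theorem 3 is a square-loss counterpart in which $e^{J/2}$ replaces the Jeffreys density. From that literature we borrow the mutual-information lower bound [16] and the use of a prior on a slightly enlarged set [17]. To our knowledge, the function $J$ and the matching bounds are new.

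## 3. Problem formulation

Dividing the outcomes by $Y$ and the inputs by $R$ divides all losses by $Y^2$ and replaces $P$ by $PR/Y$. We therefore take $Y=R=1$. A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm.

The inputs lie in a compact convex set $\mathcal X$ that contains $0$ and the unit vectors $e_1,\dots,e_n$. Put $\rho=\max_{x\in\mathcal X}\|x\|$. The comparators form a compact convex set $K$ with non-empty interior. The *$L_1$ case* is $\mathcal X=[-1,1]^n$ and $K=\{w:\|w\|_1\le P\}$. Define

$$L_T(w)=\sum_{t=1}^T(y_t-w'x_t)^2,\qquad V_T=\inf_{\text{Learner}}\ \sup_{x_t\in\mathcal X,\ |y_t|\le1}\Big(L_T(\text{Learner})-\min_{w\in K}L_T(w)\Big).$$

In Sections 3–5, the constants in $O(\cdot)$ depend only on $n$, $\mathcal X$ and $K$.

A *design* is a family $X=(X_s)_{0\le s\le1}$ of random vectors in $\mathcal X$ whose laws depend measurably on $s$. For $\varepsilon>0$ put $M_s=\varepsilon I+\int_0^s\mathbb E[X_rX_r']\,dr$ and

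$$F_\varepsilon(w,X)=\ln\det M_1-\int_0^1\mathbb E\big[(w'X_s)^2X_s'M_s^{-1}X_s\big]\,ds.\tag{2}$$

We call the integral in (2) the *cost* of the design. It arises because an outcome in $[-1,1]$ with mean $w'x$ has variance at most $1-(w'x)^2$. Since $\frac d{ds}\ln\det M_s=\mathbb E[X_s'M_s^{-1}X_s]$ almost everywhere, we also have

$$F_\varepsilon(w,X)=n\ln\varepsilon+\int_0^1\mathbb E\big[(1-(w'X_s)^2)X_s'M_s^{-1}X_s\big]\,ds.\tag{3}$$

The right side of (2) increases with the matrices $M_s$ in the semidefinite order, and hence with $\varepsilon$. We may therefore define

$$J_\varepsilon(w)=\sup_XF_\varepsilon(w,X),\qquad J(w)=\lim_{\varepsilon\downarrow0}J_\varepsilon(w).$$

**Lemma 1.** *For all $v,w\in\mathbb R^n$ the following hold.*

*(a) $|J_\varepsilon(w)-J_\varepsilon(v)|\le n\rho^2\|w+v\|\,\|w-v\|\ln(1+\rho^2/\varepsilon)$.*

*(b) The supremum defining $J_\varepsilon(w)$ may be restricted to designs with $(w'X_s)^2\le1/2$.*

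*(c) If $\varepsilon\le1/(4n^2)$, then $0\le J_\varepsilon(w)-J(w)\le n(1+4\|w\|^2)\sqrt\varepsilon$.*

*(d) $J$ is continuous. The functions $J$ and $J_\varepsilon$, $\varepsilon\le1$, are uniformly bounded on bounded sets.*

*Proof.* (a) We have $|(w'x)^2-(v'x)^2|\le\rho^2\|w+v\|\|w-v\|$. Also $\int_0^1\mathbb E[X_s'M_s^{-1}X_s]\,ds=\ln\det(M_1/\varepsilon)\le n\ln(1+\rho^2/\varepsilon)$.

(b) Write $\mu=w'X_s$. Whenever $\mu^2>1/2$, replace $X_s$ by $X_s/\sqrt{2\mu^2}$. This decreases every $M_s$. In (3), the coefficient $1-\mu^2$ of the quadratic form in the original $X_s$ becomes $1/(4\mu^2)\ge\max(1-\mu^2,0)$. Hence (3) does not decrease.

(c) Let $\tau=\sqrt\varepsilon$. Precede a given design by a period of length $\tau$ in which the input at time $s$ is $\sqrt{2ns}\,e_i$, with $i$ uniform. Without any regularising term, the accumulated second moment is then $s^2I$ for $s\le\tau$ and $M_{s-\tau}$ afterwards. The new period costs $4n\|w\|^2\tau$.

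Rescaling time from $[0,1+\tau]$ to $[0,1]$ preserves the cost and lowers the log-determinant by $n\ln(1+\tau)$. Adding $\varepsilon'I$ to the matrices only increases (2). So $J_{\varepsilon'}(w)\ge J_\varepsilon(w)-n\tau-4n\|w\|^2\tau$ for every $\varepsilon'>0$.

(d) This follows from (a), (c) and $n\ln\varepsilon\le J_\varepsilon\le n\ln(\varepsilon+\rho^2)$. □

## 4. Formulation of MRR

This section presents the Mixture of Reweighted Ridge predictors (MRR). In outline:

- Lemma 2 bounds the loss of one predictor, and Lemma 3 recalls how predictors are mixed.
- Theorem 1 bounds the loss of MRR for every prior and every $T$.
- Corollary 1 compares MRR with the LASSO objective.
- Theorem 2 chooses the prior.

**Protocol 1: Learning strategy of MRR**

1. **for** $t=1,2,\dots$ **do**
2. Nature chooses $x_t\in\mathcal X$.
3. For each centre $u\in\mathbb R^n$, a base predictor announces $\xi_t(u)$.
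4. Learner predicts $\hat y_t$.
5. Nature chooses $y_t\in[-1,1]$.
6. **end for**

Fix $a>0$, and put $Q_0=aI$ and $b_t=\sum_{s\le t}y_sx_s$. Following [13, 14], define $h_t\ge0$ and $Q_t$ by

$$h_t(1+h_t)=x_t'Q_{t-1}^{-1}x_t,\qquad Q_t=Q_{t-1}+\frac{x_tx_t'}{1+h_t}.\tag{4}$$

The base predictor centred at $u$ is $\xi_t(u)=x_t'Q_t^{-1}(au+b_{t-1})$.

**Lemma 2.** *We have $\det Q_t=(1+h_t)\det Q_{t-1}$ and $\sum_th_t^2\le n\rho^2/a$. For all $u,w\in\mathbb R^n$,*

$$\sum_{t=1}^T(y_t-\xi_t(u))^2\le L_T(w)+a\|w-u\|^2+\sum_{t=1}^Th_t\Big(1-\frac{(w'x_t)^2}{1+h_t}\Big).$$

*Proof.* The first claim is the matrix determinant lemma. By (4), $Q_tQ_{t-1}^{-1}x_t=(1+h_t)x_t$. Thus $\kappa_t:=Q_t^{-1}x_t$ equals $Q_{t-1}^{-1}x_t/(1+h_t)$, and

$$x_t'\kappa_t=h_t,\qquad Q_{t-1}^{-1}-Q_t^{-1}=Q_t^{-1}(Q_t-Q_{t-1})Q_{t-1}^{-1}=\kappa_t\kappa_t'.$$

It follows that $\sum h_t^2\le\rho^2\sum\|\kappa_t\|^2\le\rho^2\operatorname{tr}Q_0^{-1}=n\rho^2/a$.

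Let $c_t=au+b_t$ and $\Phi_t=c_t'Q_t^{-1}c_t$. The same identities give $\Phi_t-\Phi_{t-1}=-\xi_t(u)^2+2y_t\xi_t(u)+y_t^2h_t$. Summing over $t$,

$$\sum(y_t-\xi_t(u))^2=\sum y_t^2+\sum y_t^2h_t+a\|u\|^2-\Phi_T.$$

Finally,

$$-\Phi_T\le w'Q_Tw-2w'c_T=a\|w\|^2-2aw'u+\sum\Big(\frac{(w'x_t)^2}{1+h_t}-2y_tw'x_t\Big).$$

Substituting this and using $y_t^2\le1$ proves the lemma. □

**Lemma 3** (Vovk [3]). *Let experts indexed by $u$ predict $\gamma_t(u)\in[-1,1]$, let $y_t\in[-1,1]$, and let $p_0=p$ be a probability measure on the experts. Define*

$$g_t(y)=-2\ln\int e^{-(y-\gamma_t(u))^2/2}p_{t-1}(du),\qquad\hat y_t=\frac{g_t(-1)-g_t(1)}4,\tag{5}$$

*and let the probability measure $p_t$ be proportional to $e^{-(y_t-\gamma_t(u))^2/2}p_{t-1}(du)$. Then*

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le-2\ln\int\exp\Big(-\frac12\sum_{t=1}^T(y_t-\gamma_t(u))^2\Big)p(du).$$

**Algorithm 1: The MRR algorithm**

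1. **Initialise:** $a>0$, a prior $p_0=p$ on $\mathbb R^n$, $Q_0=aI$, $b_0=0$.
2. **for** $t=1,2,\dots$ **do**
3. Read $x_t$ and compute $h_t$ and $Q_t$ by (4).
4. Let $\gamma_t(u)$ be $\xi_t(u)$ clipped to $[-1,1]$.
5. Predict $\hat y_t$ by (5).
6. Read $y_t$ and update $b_t$ and $p_t$ (Lemma 3).
7. **end for**

**Remark 1.** All base predictors share $Q_t$, so a prior with $k$ atoms needs $O(n^2+nk)$ operations per trial. A general prior needs $n$-dimensional integration, and we do not claim a running time polynomial in $n$. Unlike AAR, MRR uses the value of $Y$.

**Theorem 1.** *Let $\bar p$ be the density of the convolution of $p$ with $\mathcal N(0,I/a)$. For every sequence, every $T\ge1$ and every $w\in\mathbb R^n$,*

$$L_T(\mathrm{MRR})\le L_T(w)+n\ln\frac T{2\pi}+J_{a/T}(w)-2\ln\bar p(w)+\frac{n\rho^2}{2a}.$$

*Proof.* Put $z_t=x_t/\sqrt{1+h_t}\in\mathcal X$. Consider the deterministic design equal to $z_t$ on $((t-1)/T,t/T]$, with $\varepsilon=a/T$. It has $M_{t/T}=Q_t/T$. So (3) and Lemma 2 give

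$$\sum_t(1-(w'z_t)^2)\ln(1+h_t)=F_{a/T}(w,X)+n\ln\frac Ta\le J_{a/T}(w)+n\ln\frac Ta.$$

We have $0\le h-\ln(1+h)\le h^2/2$ and $1-(w'z_t)^2\le1$. Replacing $\ln(1+h_t)$ by $h_t$ therefore adds at most $n\rho^2/(2a)$. Clipping does not increase the loss, so Lemma 2 bounds the loss of expert $u$ by

$$L_T(w)+a\|w-u\|^2+J_{a/T}(w)+n\ln\frac Ta+\frac{n\rho^2}{2a}.$$

Now apply Lemma 3 and the identity $\int e^{-a\|w-u\|^2/2}p(du)=(2\pi/a)^{n/2}\bar p(w)$. □

CIRR competes with a quadratic surrogate of the LASSO objective. MRR can compete with the objective itself.

**Corollary 1.** *Let $\mathcal X=[-1,1]^n$ and let $p$ have density $(\lambda/2)^ne^{-\lambda\|u\|_1}$, where $\lambda>0$. Then*

$$L_T(\mathrm{MRR})\le\inf_w\big(L_T(w)+2\lambda\|w\|_1\big)+n\ln\frac{2(T+a)}{\pi\lambda^2}+\frac{2\lambda n}{\sqrt a}+\frac{n^2}{2a}.$$

*Proof.* Here $\rho^2=n$. Hadamard's inequality gives $J_{a/T}\le n\ln(1+a/T)$. Jensen's inequality gives $\ln\bar p(w)\ge n\ln(\lambda/2)-\lambda\|w\|_1-\lambda n/\sqrt a$. □

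**Theorem 2.** *For $T_0\ge2$ put $a=\sqrt{T_0}$, $\varepsilon=a/T_0$ and $\delta=a^{-1/2}\ln T_0$. Let $p$ have density proportional to $e^{J_\varepsilon/2}$ on the $\delta$-neighbourhood $K^+$ of $K$. Then, for every sequence and every $T\ge T_0$,*

$$L_T(\mathrm{MRR})\le\min_{w\in K}L_T(w)+n\ln\frac T{2\pi}+2\ln\int_Ke^{J(w)/2}dw+O(T_0^{-1/4}\ln^2T_0).$$

*Proof.* Let $w\in K$. A $\mathcal N(w,I/a)$ vector lies within distance $\delta$ of $w$ with probability $e^{-O(1/T_0)}$. On that ball, $J_\varepsilon\ge J_\varepsilon(w)-O(\delta\ln T_0)$ by Lemma 1(a). Therefore

$$-2\ln\bar p(w)\le-J_\varepsilon(w)+2\ln\int_{K^+}e^{J_\varepsilon/2}+O(\delta\ln T_0).$$

By convexity, $K^+\setminus K$ has volume $O(\delta)$. Lemma 1(c,d) then gives $\ln\int_{K^+}e^{J_\varepsilon/2}\le\ln\int_Ke^{J/2}+O(\delta)$. Since $J_{a/T}\le J_\varepsilon$ for $T\ge T_0$, Theorem 1 completes the proof. □

## 5. Formulation of nature's strategy

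We now show that no learner improves on Theorem 2. Nature first uses very small inputs to locate a random weight vector. It then follows a design suited to that location. In outline:

- Lemma 4 bounds the regret in the first stage.
- Lemma 5 bounds the regret in the second stage.
- Theorem 3 combines the two stages.

A *sign with mean $\mu$* is a $\{-1,1\}$-valued random variable with expectation $\mu$. For large $T$ put

$$a=\sqrt T,\quad m=\lceil T^{3/4}\rceil,\quad\sigma=\sqrt{a/m},\quad N=T-nm,\quad\varepsilon=a/N,\quad\delta=a^{-1/2}\ln T.$$

Let $K^-$ be the set of points whose $3\delta$-ball lies in $K$. Let $q$ be the density proportional to $e^{J_\varepsilon/2}$ on $K^-$.

**Protocol 2: Strategy of nature**

1. Draw $W\sim q$.
2. For each $i\le n$, play $m$ trials with input $\sigma e_i$. The outcomes are independent signs with mean $\sigma W_i$.
3. Put $u=a^{-1}\sum_{t\le nm}y_tx_t$. If $\|u-W\|>\delta$, play $x=0$, $y=0$ in all remaining trials and stop.
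4. Choose a design with $(u'X_s)^2\le1/2$ and $F_\varepsilon(u,X)\ge J_\varepsilon(u)-1/T$ (Lemma 1(b)).
5. Draw $z_1,\dots,z_N$ independently, where $z_j$ has the law of $X_s$ at a uniform time $s\in((j-1)/N,j/N]$. Put $A_j=aI+\sum_{i\le j}z_iz_i'$ and $v_0=u$.
6. For $j=1,\dots,N$, call step $j$ *active* if $\|v_{j-1}-u\|\le\delta$.
   - At an active step, play $z_j$ and a sign $y$ with mean $v_{j-1}'z_j$. Put $v_j=v_{j-1}+(y-v_{j-1}'z_j)A_j^{-1}z_j$.
   - Otherwise play $x=0$, $y=0$, and put $v_j=v_{j-1}$.

For large $T$ all these means lie in $(-1,1)$, because $\sigma\to0$ and $|v_{j-1}'z_j|\le2^{-1/2}+\rho\delta$ at active steps. The vector $u$ takes finitely many values, so step 4 raises no question of measurability.

The next lemma is the standard Bayesian argument (compare [3, 16]).

**Lemma 4.** *Let $W$ have a density with finite differential entropy $H$, and let $x_1,\dots,x_k$ be independent of $W$. Given $W$ and the inputs, let the $y_t$ be independent signs with means $W'x_t\in[-\theta,\theta]$, where $\theta<1$. Suppose that some function $u$ of the data satisfies $\mathbb E\|u-W\|^2\le n/a$. Then every learner has*

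$$\mathbb E\big[L_k(\mathrm{Learner})-L_k(W)\big]\ge(1-\theta^2)\Big(2H+n\ln\frac a{2\pi e}\Big).$$

*Proof.* Let $\mu_t=W'x_t$, and let $\bar\mu_t$ be its conditional mean given all inputs and the earlier outcomes. The left side equals $\sum\mathbb E(\hat y_t-\mu_t)^2\ge\sum\mathbb E(\bar\mu_t-\mu_t)^2$.

The Kullback–Leibler divergence of a sign with mean $\mu$ from one with mean $\bar\mu$ has second derivative $1/(1-\mu^2)$ in $\mu$. It is therefore at most $(\mu-\bar\mu)^2/(2(1-\theta^2))$. By the chain rule, the expected divergences sum to the mutual information between $W$ and the data. The Gaussian maximises entropy for a given second moment, so this information is at least $H-\frac n2\ln(2\pi e/a)$. □

**Lemma 5.** *Condition on $W$ and on the first $nm$ trials, and suppose that $\|u-W\|\le\delta$. Then $v_N\in K$. If $\Lambda$ is the loss of any learner in the last $N$ trials, then*

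$$\mathbb E\big[\Lambda-(L_T(v_N)-L_{nm}(u))\big]\ge J_\varepsilon(W)+n\ln\frac Na-O(\delta\ln T).$$

*Proof.* Each update moves $v_j$ by at most $2\rho/a\le\delta$. Hence $\|v_N-W\|\le3\delta$ and $v_N\in K$.

The first stage has Gram matrix $aI$ and least-squares solution $u$. The active steps form an initial segment, and on them the update is recursive least squares. Put $\ell_j=z_j'A_j^{-1}z_j$. At an active step the minimal loss grows by $(y-v_{j-1}'z_j)^2(1-\ell_j)$. The learner's conditional expected loss is at least the variance $1-(v_{j-1}'z_j)^2$. So the quantity to be bounded is at least

$$\mathbb E\sum_{j\text{ active}}\big(1-(v_{j-1}'z_j)^2\big)\ell_j.\tag{6}$$

We have $\ell_j\le-\ln(1-\ell_j)=\ln(\det A_j/\det A_{j-1})$ and $A_{j-1}^{-1}-A_j^{-1}=A_j^{-1}z_jz_j'A_j^{-1}/(1-\ell_j)$. Telescoping log-determinants and traces gives

$$\sum_j\ell_j=O(\ln T),\qquad\sum_j\|A_j^{-1}z_j\|^2\le\frac na,\qquad\sum_j\big(z_j'A_{j-1}^{-1}z_j-\ell_j\big)\le\frac{n\rho^2}a.\tag{7}$$

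Given $z_1,\dots,z_N$, each coordinate of $v_j$ is a martingale with increments at most $2\|A_j^{-1}z_j\|$ in absolute value. By (7) and the maximal Azuma–Hoeffding inequality, the probability that some step is inactive is at most $2n\exp(-\ln^2T/(8n^2))=O(T^{-2})$. At active steps, $|(v_{j-1}'z_j)^2-(u'z_j)^2|\le2\rho\delta$. Using (7) again, (6) is at least

$$\sum_{j=1}^N\mathbb E\big[(1-(u'z_j)^2)\,z_j'A_{j-1}^{-1}z_j\big]-O(\delta\ln T).\tag{8}$$

The matrix $A_{j-1}$ is independent of $z_j$ and has mean $NM_{(j-1)/N}$. This mean is at most $NM_s$ for $s\ge(j-1)/N$. The map $A\mapsto z'A^{-1}z$ is convex and decreasing, and $1-(u'z_j)^2\ge0$. By Jensen's inequality and (3), the sum in (8) is at least

$$\int_0^1\mathbb E\big[(1-(u'X_s)^2)X_s'M_s^{-1}X_s\big]ds=F_\varepsilon(u,X)+n\ln\frac Na.$$

Step 4 and Lemma 1(a) give $F_\varepsilon(u,X)\ge J_\varepsilon(W)-O(\delta\ln T)$. □

**Theorem 3.** *For all $\mathcal X$ and $K$ as in Section 3,*

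$$V_T=n\ln\frac T{2\pi}+2\ln\int_Ke^{J(w)/2}dw+O(T^{-1/4}\ln^2T).$$

*Proof.* The upper bound is Theorem 2 with $T_0=T$. For the lower bound we estimate the expected regret under Protocol 2.

Put $\theta=\sigma\max_{w\in K}\|w\|$, so that $\theta^2=O(T^{-1/4})$. Given $W$, the coordinate $u_i$ has mean $W_i$ and variance $(1-\sigma^2W_i^2)/a$. Hence $n(1-\theta^2)\le a\,\mathbb E\|u-W\|^2\le n$. Also $L_{nm}(W)-L_{nm}(u)=a\|u-W\|^2$. The entropy $H$ of $q$ is $O(1)$ by Lemma 1(d). Lemma 4 therefore gives

$$\mathbb E\big[L_{nm}(\mathrm{Learner})-L_{nm}(u)\big]\ge(1-\theta^2)\Big(2H+n\ln\frac a{2\pi}\Big)\ge2H+n\ln\frac a{2\pi}-O(\delta).$$

By Hoeffding's inequality, the event $\|u-W\|>\delta$ has probability at most $2n\exp(-\ln^2T/(2n))=O(T^{-2})$. On this event we use the comparator $W$, whose loss is at most $4T$. This changes the expectation by $O(1/T)$. Otherwise we use the comparator $v_N$ and Lemma 5. Adding the two stages,

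$$V_T\ge n\ln\frac N{2\pi}+2H+\mathbb EJ_\varepsilon(W)-O(\delta\ln T).$$

By the choice of $q$, $2H+\mathbb EJ_\varepsilon(W)=2\ln\int_{K^-}e^{J_\varepsilon/2}$. This is at least $2\ln\int_Ke^{J/2}-O(\delta)$, because $J_\varepsilon\ge J$ and $K\setminus K^-$ has volume $O(\delta)$. Finally, $\ln N=\ln T-O(T^{-1/4})$. □

**Remark 2.** Protocol 2 never looks at the predictions, so the lower bound also holds for randomised learners. The term $-\ln\ln T$ of [12] is absent because here nature may begin with small inputs.

## 6. Study of the $L_1$ case

From now on $\mathcal X=[-1,1]^n$ and $K=\{w:\|w\|_1\le P\}$.

### Fixed dimension

**Lemma 6.** *Let $n=1$ and $\omega=w^2$. Then*

$$J(w)=\begin{cases}\omega\ln\omega+(1-\omega)\ln(1-\omega)-2\omega,&\omega\le1/2,\\-1-\ln(4\omega),&\omega\ge1/2.\end{cases}$$

*Proof.* By continuity we may assume $\omega>0$. Inserting $X_s^2=\min(1,s/(2\omega))$ in (2) with $\varepsilon=0$ gives the stated values, so they are lower bounds.

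For the converse put $z_s=\mathbb EX_s^2=dM_s/ds$, so that $\mathbb EX_s^4\ge z_s^2$. Let $\psi(M)$ be the positive part of $\max_{0<z\le1}\big((1-\omega z)/M-1/z\big)$. By (3),

$$F_\varepsilon(w,X)\le1+\ln\varepsilon+\int_0^1\Big(\frac{z_s-\omega z_s^2}{M_s}-1\Big)ds\le1+\ln\varepsilon+\int_\varepsilon^\infty\psi(M)\,dM.$$

We have $\psi(M)=(1/M-2\sqrt{\omega/M})_+$ for $M\le\omega$, and $\psi(M)=((1-\omega)/M-1)_+$ for $M\ge\omega$. Integrating and letting $\varepsilon\to0$ gives the stated values. □

For $n\ge2$ and $w\ne0$, write $r=\|w\|$, $\nu=w/r$ and $\Pi=I-\nu\nu'$. Let $S$ be uniform on $\{-1,1\}^n$.

Ball and Prodromou [18] proved that, for every subspace $E$, the section $[-1,1]^n\cap E$ carries a probability measure whose second-moment matrix dominates the identity on $E$. Thus there is a random vector $U\in\mathcal X$ with $w'U=0$ and $\mathbb EUU'\succeq\Pi$. Such inputs have zero cost.

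**Lemma 7.** *For all $n\ge2$ and all $w$, $\ -7\le J(w)+\ln(1+n\|w\|^2)\le0$.*

*Proof.* For the upper bound, let $B_s=\varepsilon I+\int_0^s\mathbb E[(1-(w'X_t)^2)_+X_tX_t']\,dt$. Since $B_s\preceq M_s$, (3) gives $F_\varepsilon(w,X)\le\ln\det B_1$. Put $D=I+nww'$. For $x\in\mathcal X$ and $\mu=w'x$,

$$(1-\mu^2)_+\,x'Dx\le n(1-\mu^2)_+(1+\mu^2)\le n.$$

Hence $\operatorname{tr}(DB_1)\le n+\varepsilon\operatorname{tr}D$. The arithmetic–geometric mean inequality gives $\det B_1\le(1+\varepsilon\operatorname{tr}D/n)^n/\det D$. Let $\varepsilon\to0$.

For the lower bound we may assume $w\ne0$. Put $c=1/(1+r^2)$ and $\theta=c/(6(1+nr^2))$. Let $X_s$ be $\sqrt{cs}\,\nu$ with probability $1/n$, $S$ with probability $(1-1/n)\theta s^2$, and $U$ otherwise. Then

$$M_s\succeq\Big(1-\frac1n\Big)s\,\Pi+\alpha_s\nu\nu',\qquad\alpha_s=\frac{cs^2}{2n}(1+\beta s),\qquad\beta=\frac{n-1}{9(1+nr^2)}.$$

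We have $\|\Pi S\|^2\le n$, $\mathbb E(\nu'S)^2=1$ and $\mathbb E(\nu'S)^4\le3$. The cost is therefore at most

$$2cr^2+\tfrac12\theta nr^2+9r^2\beta\le2cr^2+\tfrac c{12}+1\le3.$$

Moreover $(1-1/n)^{n-1}\ge1/e$ and $\alpha_1\ge c(1+9\beta)/(18n)=1/(18(1+nr^2))$. The claim follows because $4+\ln18<7$. □

The upper bound in Lemma 7 becomes exact when the weight is spread over many coordinates.

**Lemma 8.** *Let $n\to\infty$, and let $w\in\mathbb R^n$ vary so that $nr^2\to\gamma<\infty$ and $\|\nu\|_\infty\to0$. Then $J(w)\to-\ln(1+\gamma)$.*

*Proof.* Only the lower bound is needed. Let $G$ be standard normal. For $v>0$, fix a smooth compactly supported $f\ge0$ with $\mathbb Ef(G)=1$ and $\mathbb EG^2f(G)=v$. Integration by parts gives $\mathbb Ef''(G)=v-1$. Let $S^v$ have density proportional to $f(\nu'S)$ with respect to the law of $S$. Then $\nu'S^v$ is bounded uniformly in $n$.

For $i\ne j$, averaging over $S_i$ and $S_j$ produces a second difference of $f$. Hence

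$$\mathbb E[f(\nu'S)S_iS_j]=\nu_i\nu_j\big(\mathbb Ef''(\nu'S)+O(\|\nu\|_\infty)\big).$$

The central limit theorem applies to $\nu'S$. Also $(S_i^v)^2=1$ and $\sum\nu_i^4\to0$. So, with $\|\cdot\|_F$ the Frobenius norm,

$$\mathbb E[S^v(S^v)']=\Pi+v\nu\nu'+\Xi_v,\qquad\|\Xi_v\|_F\to0,\qquad\operatorname{tr}\Xi_v=1-v.\tag{9}$$

Fix $\eta\in(0,1/2)$. For $s\le\eta$, let $X_s$ be $\sqrt s\,\nu$ with probability $1/n$ and $U$ otherwise. For $s>\eta$, let $X_s=S^{v(s)}$, where $v(s)=\eta^2$ up to time $1-\eta$ and $v(s)=1/(\eta(1+\gamma))$ afterwards. Put $\bar v=\int_\eta^1v(s)\,ds$.

By (9), $M_s\succeq(1-o(1))(s\Pi+\alpha_s\nu\nu')$ uniformly in $s$ and $\varepsilon$. Here $\alpha_s=s^2/(2n)$ for $s\le\eta$, and $\alpha_s=\eta^2/(2n)+\int_\eta^sv(t)\,dt$ afterwards. The direction $\nu$ thus contributes $O(r^2\ln n)=o(1)$ to the cost. The other directions contribute at most

$$\gamma\int_\eta^1\frac{v(s)}s\,ds+o(1)\le\gamma\eta+\frac\gamma{(1-\eta)(1+\gamma)}+o(1).$$

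Also by (9), $M_1\succeq\Pi+\bar v\nu\nu'+\Xi$, where $\Xi=\int_\eta^1\Xi_{v(s)}ds-\eta\Pi/n$. We have $\|\Xi\|_F\to0$ and $\operatorname{tr}\Xi\to1-2\eta-\bar v$. A first-order expansion of the log-determinant gives

$$\ln\det M_1\ge\ln\bar v+1-2\eta-\bar v-o(1).$$

Let $n\to\infty$ and then $\eta\to0$. Since $\bar v\to1/(1+\gamma)$, the resulting lower bound on (2) tends to $-\ln(1+\gamma)$. □

**Theorem 4.** *For fixed $n\ge2$ and $P>0$,*

$$V_T=n\ln\frac{2TP^2}\pi-2\ln n!-\ln(1+2P^2)+\Delta_n(P)+O(T^{-1/4}\ln^2T),$$

*where $-7\le\Delta_n(P)\le\ln8$. For each $P$, $\Delta_n(P)\to0$ as $n\to\infty$.*

*Proof.* Let $W$ be uniform on $K$, whose volume is $(2P)^n/n!$. Theorem 3 gives the formula with

$$\Delta_n(P)=2\ln\mathbb Ee^{J(W)/2}+\ln(1+2P^2).$$

We may write $|W_i|=PE_i/(E_1+\dots+E_{n+1})$, where the $E_i$ are independent standard exponentials. Then $n\,\mathbb E\|W\|^2=2n^2P^2/((n+1)(n+2))\le2P^2$. Lemma 7 and Jensen's inequality give $\Delta_n(P)\ge-7$.

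Next, $n\|W\|^2\ge\|W\|_1^2=P^2Z^2$, where $Z$ has density $nz^{n-1}$ on $[0,1]$. By Lemma 7,

$$\mathbb Ee^{J(W)/2}\le(1+P^2)^{-1/2}\,\mathbb EZ^{-1}\le2(1+P^2)^{-1/2}.$$

Hence $\Delta_n(P)\le\ln8$.

Finally, $n\|W\|^2\to2P^2$ and $\|W\|_\infty/\|W\|\to0$ almost surely. Since $J\le0$, Lemma 8 and bounded convergence give $\Delta_n(P)\to0$. □

We can now compare with (1), in the original units.

**Theorem 5.** *Let $n\ge2$ and let $T$ be sufficiently large in terms of $n$ and $PR/Y$. For all $a,C>0$, the bound (1) exceeds the regret guarantee of MRR with $T_0=T$ by at least $nY^2\ln\frac{\pi n}{2eC}$.*

*Proof.* The bound (1) is at least

$$\min_{a>0}\Big(\frac{aP^2}C+nY^2\ln\frac{TR^2}a\Big)=nY^2\ln\frac{eTP^2R^2}{nCY^2}.$$

Subtract the value in Theorem 4, which MRR attains by Theorem 2. Then use $2\ln n!\ge2n\ln(n/e)+\ln(2\pi n)$ and $2\pi n>8$. □

**Remark 3.** The case $C=1$ is the comparison with AAR. For large $C$, (1) can fall below $V_T$. Theorem 3 shows that no algorithm can then guarantee (1) on all sequences.

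### Growing dimension

**Theorem 6.** *Fix $P$, and let $T\to\infty$ with $n=n(T)$.*

*(a) If $n/\sqrt T\to0$, then $V_T\sim n\ln(T/n^2)$.*

*(b) If $n/\sqrt T\to\infty$ and $\ln n=o(T)$, then $V_T\sim2P\sqrt{T\ln(n^2/T)}$.*

*Proof.* (a) Corollary 1 with $\lambda=n/P$ and $a=T$ gives $V_T\le n\ln(T/n^2)+O(n)$.

For the converse, fix $0<\theta<\min(1,P)$. Let $W$ be uniform on $[-\theta/n,\theta/n]^n$, and let the inputs be independent copies of $S$. Given $W$, each coordinate of $u=T^{-1}\sum y_tx_t$ is unbiased and has variance at most $1/T$. Lemma 4 with $a=T$ gives

$$V_T\ge(1-\theta^2)\,n\ln\frac{2\theta^2T}{\pi en^2}.$$

Let $T\to\infty$ and then $\theta\to0$.

(b) The upper bound refines the Maurey rounding argument of [9]. Put $c=\ln(n/\sqrt T)$ and $\tau=\sqrt{2c/T}$. Apply Lemma 3 to the clipped linear predictors with weights $\tau z$, $z\in\mathbb Z^n$, using the prior $e^{-c\|z\|_1}/\coth^n(c/2)$.

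Given $w\in K$, round its coordinates independently and without bias to adjacent multiples of $\tau$. The result $\tau z$ satisfies $\mathbb E\|z\|_1\le P/\tau$. Its $i$th coordinate has variance at most $\tau|w_i|$, so $\mathbb EL_T(\tau z)\le L_T(w)+T\tau P$. Therefore

$$V_T\le T\tau P+\frac{2cP}\tau+2n\ln\coth\frac c2=2P\sqrt{2cT}+O(\sqrt T).$$

For the lower bound, let all outcomes and input coordinates be independent uniform signs. The learner's expected loss is at least $T$. Form $k=\lfloor\sqrt T\rfloor$ disjoint groups of $m=\lfloor n/k\rfloor$ coordinates. In each group, select the coordinate $i$ and the sign that maximise $\pm\sum_ty_tx_{t,i}$, breaking ties in a fixed order. Give that coordinate the weight $\pm P/k$. This defines $w\in K$.

Let $T\mu$ be the expected maximum in one group. The sub-Gaussian maximal inequality gives $T\mu\le\sqrt{2T\ln(2m)}$. For a sum $\Sigma$ of $T$ independent uniform signs, $\ln\Pr(\Sigma\ge x\sqrt T)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt T)$ [19, Theorem 3.7.1]. Taking $x=(1-\eta)\sqrt{2\ln m}$ for arbitrary $\eta\in(0,1)$, we obtain $T\mu\sim\sqrt{2T\ln m}\sim\sqrt{2cT}$. In particular, $\mu\to0$.

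The groups are independent, and the selection is invariant under permutations of the trials. So $y_tw'x_t/P$ is an average of $k$ independent signs with mean $\mu$. It follows that $\mathbb EL_T(w)\le T(1-P\mu)^2+TP^2/k$, and

$$V_T\ge2PT\mu-P^2T\mu^2-\frac{TP^2}k=(1-o(1))\,2P\sqrt{2cT}.$$

Since $2c=\ln(n^2/T)$, this proves (b). □

## 7. Conclusions

The conditional bound (1) has been replaced by an unconditional guarantee that no learner can improve by more than $O(T^{-1/4}\ln^2T)$. The minimax regret has no $\ln\ln T$ term, and an asymptotically optimal prior on the weights is a slight modification of $e^{J/2}$. In the $L_1$ case, $J$ is explicit for $n=1$. In every higher dimension the constant term is known up to an absolute error, which tends to zero as $n$ grows.

Three questions remain open. We have no closed form for $J$ at a fixed $n\ge2$. We do not know whether the exact constant can be attained in time polynomial in $n$. Theorem 6 also leaves the leading constant undetermined when $n/\sqrt T$ tends to a positive limit.

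## References

[1] R. Tibshirani, Regression shrinkage and selection via the lasso, Journal of the Royal Statistical Society B 58 (1996) 267–288.

[2] W. Jamil, A. Bouchachia, Competitive regularised regression, Neurocomputing (2020).

[3] V. Vovk, Competitive on-line statistics, International Statistical Review 69 (2001) 213–248.

[4] D. P. Foster, Prediction in the worst case, Annals of Statistics 19 (1991) 1084–1090.

[5] K. S. Azoury, M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Machine Learning 43 (2001) 211–246.

[6] J. Forster, On relative loss bounds in generalized linear regression, in: Fundamentals of Computation Theory, 1999.

[7] P. Gaillard, S. Gerchinovitz, M. Huard, G. Stoltz, Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss, in: Algorithmic Learning Theory, 2019.

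[8] F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy, Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628, 2026.

[9] S. Gerchinovitz, J. Y. Yu, Adaptive and optimal online linear regression on $\ell^1$-balls, Theoretical Computer Science 519 (2014) 4–28.

[10] J. Kivinen, M. K. Warmuth, Exponentiated gradient versus gradient descent for linear predictors, Information and Computation 132 (1997) 1–63.

[11] N. Cesa-Bianchi, Analysis of two gradient-based algorithms for on-line regression, Journal of Computer and System Sciences 59 (1999) 392–411.

[12] E. Takimoto, M. K. Warmuth, The minimax strategy for Gaussian density estimation, in: Conference on Computational Learning Theory, 2000.

[13] P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto, M. K. Warmuth, Minimax fixed-design linear regression, in: Conference on Learning Theory, 2015.

[14] A. Malek, P. L. Bartlett, Horizon-independent minimax linear regression, in: Advances in Neural Information Processing Systems, 2018.

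[15] J. Rissanen, Fisher information and stochastic complexity, IEEE Transactions on Information Theory 42 (1996) 40–47.

[16] B. S. Clarke, A. R. Barron, Jeffreys' prior is asymptotically least favorable under entropy risk, Journal of Statistical Planning and Inference 41 (1994) 37–60.

[17] J. Takeuchi, A. R. Barron, Asymptotically minimax regret by Bayes mixtures, arXiv:2406.17929, 2024.

[18] K. M. Ball, M. Prodromou, A sharp combinatorial version of Vaaler's theorem, Bulletin of the London Mathematical Society 41 (2009) 853–858.

[19] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.
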